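# Minimax data integration under unrestricted multiplicative selection

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Many forms of dataset shift multiply a parametric density by unknown positive weight functions of finitely many, possibly overlapping, variables. This paper determines what can be learned in such models from independent, identically distributed records when the weights are unrestricted. A Lebesgue decomposition groups the selection variables of each record into linked components, and giving each component an arbitrary weight defines a *merged model*. Among laws with positive density, the merged model is exactly the closure of the original model under finite-sample expectations.

Two consequences follow under smoothness and moment conditions on the parametric factor. First, the efficiency bound of the merged model is a local minimax lower bound over neighborhoods defined by finitely many expectations. With two weight functions, this also holds over total variation neighborhoods. When the merged information matrix is nonsingular, a block conditional likelihood estimator attains the bound without estimating any weight. Second, for a compact parameter set, one test with finite-sample validity is consistent against every positive density outside the merged model, and no test has power above its level inside it.

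**KEYWORDS:** conditional likelihood; dataset shift; local asymptotic minimaxity; selection bias; semiparametric efficiency.

## 1 INTRODUCTION

Datasets that are analyzed together have often passed through different filters. A referral center may admit patients according to disease severity, and its registry may then retain the cases that an earlier risk score predicted poorly. The analyst may know which variables each filter used, yet know nothing about how it used them. Each filter multiplies the density of the data by an unknown function. The practical questions are how much a filtered dataset can still contribute, and whether the assumed filters can be checked.

Huang et al. (2024) answered the first question for prior probability shift with a parametric regression model. Their estimator is semiparametrically efficient and uses no smoothing, even for a continuous outcome. They also tested the shift assumption against a finite-dimensional family of alternatives, and suggested general selection models as a way to compare shifts.

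Efficiency bounds are available for many other shifts (Li and Luedtke, 2023; Qiu et al., 2024), but the accompanying estimators generally require nuisance functions to be estimated fast enough. Without such conditions, a semiparametric bound can be unattainable (Ritov and Bickel, 1990; Robins and Ritov, 1997). A shift assumption can likewise be untestable (Shah and Peters, 2020; Lee et al., 2024). To our knowledge, no existing result says, for a general collection of selection variables, which part of the promised efficiency gain remains and which violations can be detected.

We show that one construction settles both questions. Selection variables must be merged wherever their joint law is singular with respect to every product of their marginal laws, and nowhere else. The model so obtained is the closure of the original one (Theorem 2). This requires no assumption on the form of the selection variables. Under regularity conditions on the parametric factor, its efficiency bound is a local minimax lower bound (Theorem 3). The bound is attained when the information is nonsingular (Theorem 4). For a compact parameter set, the same model separates detectable from undetectable alternatives with positive density (Theorem 5).

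The criterion cannot be checked two variables at a time. In Section 3, either filter in the opening example leaves the classical bound attainable. Together they remove all first-order information about the regression parameter from the second dataset.

Our estimator conditions on order statistics, following Kalbfleisch (1978) and Liang and Qin (2000). Sei and Yano (2024) proved consistency of such a conditional likelihood for variables with a joint density. Harchaoui et al. (2024) obtained an expansion like that in Theorem 1(ii) for two variables with a square-integrable density ratio and a spectral gap. Lower bounds from rough random nuisance functions are familiar from the impossibility results above. The new ingredient is a construction that works for arbitrary singularities. It allocates weight among the variables by the Shapley value of a local entropy, adapting the core argument of Shapley (1971).

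Section 2 states the results, Section 3 evaluates the bound in examples, and Section 4 discusses its scope. All proofs are in the Supplementary Materials.

## 2 ESTIMATION AND TESTING UNDER MULTIPLICATIVE SELECTION

### 2.1 Linked variables and the merged model

Let $Z_1,\dots,Z_n$ be independent copies of a record $Z$, which includes the label of its dataset. The selection variables $T_j=T_j(Z)$, $j\in[J]=\{1,\dots,J\}$, are known measurable functions. All spaces are standard Borel. Given a probability measure $\nu$ and positive functions $f_\theta$, $\theta\in\Theta\subset\mathbb R^d$, let $\mathcal P_\theta$ consist of all probability laws with

$$\frac{dP}{d\nu}=f_\theta\prod_{j=1}^J a_j(T_j), \tag{1}$$

where the $a_j$ are arbitrary positive measurable functions. We assume that each $\mathcal P_\theta$ is nonempty, allow $d=0$, and identify functions that agree almost everywhere. We write $P\phi=\int\phi\,dP$.

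For $B\subset[J]$, let $T_B=(T_j)_{j\in B}$ have law $\nu_B$ under $\nu$, and put $T=T_{[J]}$. For a partition $\pi$ of $B$, put $\lambda_\pi=\bigotimes_{A\in\pi}\nu_A$.

When $|B|\ge2$, take the Lebesgue decomposition of $\nu_B$ with respect to the sum of the $\lambda_\pi$ over partitions with at least two blocks. It provides a Borel set $\Lambda_B$ that is null for this sum, and outside which $\nu_B$ is absolutely continuous. When $|B|=1$, let $\Lambda_B$ be the whole space. We call $B$ **linked** at $z$ if $T_B(z)\in\Lambda_B$. This notion depends only on the null sets of $\nu$.

Lemma S1 shows that the maximal linked sets form a partition $\pi(z)$ of $[J]$ for almost every $z$. The pairs $(B,T_B(z))$, $B\in\pi(z)$, are the **components** of $z$. Define

$$\mathcal N=\Big\{z\mapsto\sum_{B\in\pi(z)}g_B\{T_B(z)\}:\ g_B\text{ real and measurable}\Big\}.$$

The **merged model** $\overline{\mathcal P}_\theta\supset\mathcal P_\theta$ consists of the probability laws with $\nu$-density $f_\theta e^h$, $h\in\mathcal N$.

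Let $\mathcal M_n$ be the $\sigma$-field generated by the $J$ unordered lists $\{T_j(Z_1),\dots,T_j(Z_n)\}$, which we call the margins. The weights cancel from the conditional law given $\mathcal M_n$. We therefore denote conditional expectations under (1) by $E_\theta(\cdot\mid\mathcal M_n)$.

**Theorem 1 (Conditioning on the margins)**

*(i) A real measurable function $h$ belongs to $\mathcal N$ if and only if $\sum_{i\le n}h(Z_i)$ is almost surely $\mathcal M_n$-measurable for every $n$.*

*(ii) Let $P$ be a law equivalent to $\nu$. Then $\mathcal N\cap L^2(P)$ is closed. If $\Pi$ is the orthogonal projection onto it, then for every $v\in L^2(P)$,*

$$\frac1nE\Big[E\Big\{\sum_{i\le n}v(Z_i)\,\Big|\,\mathcal M_n\Big\}-\sum_{i\le n}\Pi v(Z_i)\Big]^2\to0 .$$

We compare laws through finite-sample expectations, using a weighted form of the topology of Le Cam and Schwartz (1960). Fix a measurable $w\ge1$ and consider finite measures that integrate $w$. A **$w$-neighborhood** of $Q$ is a set

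$$\{P:\ |P^{k_l}\phi_l-Q^{k_l}\phi_l|<\delta\ \text{ for all } l\},$$

specified by $\delta>0$ and finitely many functions satisfying $|\phi_l(z_1,\dots,z_{k_l})|\le C\prod_iw(z_i)$. Convergence in the norm $\|P-Q\|_w=\int w\,d|P-Q|$ implies convergence in this topology.

**Theorem 2 (Closure)** *Suppose that some member of $\mathcal P_\theta$ integrates $w$. Let $Q$ be a law equivalent to $\nu$ with $Qw<\infty$. Then every $w$-neighborhood of $Q$ meets $\mathcal P_\theta$ if and only if $Q\in\overline{\mathcal P}_\theta$.*

### 2.2 The minimax bound

Fix $\theta_0$ and $P_0\in\mathcal P_{\theta_0}$. We estimate a scalar $\psi(\theta,P)=\Psi(\theta,Pr)$, where $r$ is a known vector function. The map $\Psi$ is continuously differentiable near $(\theta_0,P_0r)$, with gradient $(b,c)$ at that point. This covers regression coefficients, as well as means and prediction risks within any one dataset.

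**Condition 1** The set $\Theta$ is open and convex, and $\log f_\theta(z)$ is three times continuously differentiable in $\theta$. The norms of these three derivatives and of $r(z)$ are at most $L(z)$, where $L\ge1$. There is a finite function $W=\sum_jW_j(T_j)$, with $W_j\ge0$, such that for one version of $\nu(\cdot\mid T)$ and all $\theta$,

$$E_\nu(L^4f_\theta\mid T)\le W\,E_\nu(f_\theta\mid T)<\infty .$$

Write $s_\theta=\partial_\theta\log f_\theta$ and $s=s_{\theta_0}$. With $\Pi$ computed under $P_0$, let $\Gamma(v)=P_0\{(v-\Pi v)(v-\Pi v)^{\mathrm T}\}$. Define

$$I_*=\Gamma(s),\qquad V_*=\operatorname{var}(c^{\mathrm T}r)+\sup_{\gamma\in\mathbb R^d}\big\{2b^{\mathrm T}\gamma-\Gamma(\gamma^{\mathrm T}s-c^{\mathrm T}r)\big\}\in[0,\infty]. \tag{2}$$

For $\psi=b^{\mathrm T}\theta$ and nonsingular $I_*$, this gives $V_*=b^{\mathrm T}I_*^{-1}b$. The classical semiparametric bound is given by the same formula, with $\Pi$ projecting onto the closed span of the square-integrable functions of a single $T_j$. It never exceeds $V_*$.

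A **neighborhood** $\mathcal U$ consists of the pairs $(\theta,P)$ such that $\|\theta-\theta_0\|<\delta$, $P\in\mathcal P_\theta$, and $P$ lies in a given $W$-neighborhood of $P_0$. A **total variation neighborhood** replaces the last requirement by $\|P-P_0\|_W<\delta$. Both contain only laws of the original model (1), and neither depends on $n$.

For a bounded, continuous, nondecreasing loss $\omega$ on $[0,\infty)$, put

$$R_n(\widetilde\psi,\mathcal U)=\sup_{(\theta,P)\in\mathcal U}E_P\,\omega\{n^{1/2}|\widetilde\psi-\psi(\theta,P)|\},\qquad \rho(V)=E\,\omega\{|N(0,V)|\},$$

with $\rho(\infty)=\sup\omega$. The next condition is needed only for total variation neighborhoods. It always holds when $J=2$.

**Condition 2** There is a finite set of components such that almost every record has at most two components outside it.

**Theorem 3 (Lower bound)** *Under Condition 1 and $P_0W<\infty$, every neighborhood $\mathcal U$ satisfies*

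$$\liminf_{n\to\infty}\ \inf_{\widetilde\psi}R_n(\widetilde\psi,\mathcal U)\ge\rho(V_*),$$

*where the infimum is over all estimators. If Condition 2 also holds, the same is true for every total variation neighborhood.*

### 2.3 Conditional likelihood estimation

Divide the sample into $\lfloor n/k\rfloor$ blocks of size $k$, and put $n'=k\lfloor n/k\rfloor$. With $\mathcal M$ denoting the margins of a block and $i$ ranging over that block, define

$$\ell_n(\theta)=\frac1{n'}\sum_{\text{blocks}}\log\frac{\prod_if_\theta(Z_i)}{E_\nu\{\prod_if_\theta(Z_i)\mid\mathcal M\}},\qquad \mu_n(\theta)=\frac1{n'}\sum_{\text{blocks}}E_\theta\Big\{\sum_ir(Z_i)\,\Big|\,\mathcal M\Big\}.$$

Given the margins, the values of $T$ in a block have at most $(k!)^J$ arrangements. Each conditional expectation is thus a finite weighted sum of expectations given those values. Starting from a preliminary estimator $\widetilde\theta$, set

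$$\widehat\theta=\widetilde\theta-\ddot\ell_n(\widetilde\theta)^{-1}\dot\ell_n(\widetilde\theta),\qquad\widehat\psi=\Psi\{\widehat\theta,\mu_n(\widehat\theta)\},$$

with arbitrary values where these are undefined.

**Theorem 4 (Attainment)** *Assume Condition 1, $P_0W<\infty$, and that $I_*$ is nonsingular. Then there is an estimator with $\widetilde\theta-\theta=O_p(n^{-1/3})$ uniformly on some neighborhood. Take any such estimator, and let $k\to\infty$ with $k=O(\log n)$. For every $\epsilon>0$, there is a neighborhood $\mathcal U$ such that*

$$\limsup_{n\to\infty}R_n(\widehat\psi,\mathcal U)\le\rho(V_*+\epsilon).$$

*Moreover, $\{-n\ddot\ell_n(\widetilde\theta)\}^{1/2}(\widehat\theta-\theta)$ converges in distribution to a standard normal vector, uniformly on $\mathcal U$.*

Under these assumptions, Theorems 3 and 4 give the exact local minimax risk:

$$\inf_{\mathcal U}\limsup_{n\to\infty}\inf_{\widetilde\psi}R_n(\widetilde\psi,\mathcal U)=\rho(V_*).$$

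Under Condition 2 the value is the same for total variation neighborhoods, because every neighborhood contains one.

The preliminary estimator in the proof maximizes $\ell_n$, with a fixed block size, over a small ball around $\theta_0$. If $\log f_\theta$ is linear in $\theta$ up to a member of $\mathcal N$, then $\ell_n$ is concave and its global maximizer can be used instead.

### 2.4 Testing a selection model

Consider the hypothesis $H_0:P\in\bigcup_{\theta\in\Theta_0}\mathcal P_\theta$, where $\Theta_0\subset\Theta$ is compact. A test has level $\alpha\in(0,1)$ if its rejection probability is at most $\alpha$ throughout $H_0$.

**Theorem 5 (Testability)** *Suppose that $\Theta_0$ is a single point or that Condition 1 holds.*

*(i) At every sample size, every level-$\alpha$ test has power at most $\alpha$ against every $Q\in\bigcup_{\theta\in\Theta_0}\overline{\mathcal P}_\theta$.*

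*(ii) One sequence of tests has level $\alpha$ at every sample size, and power tending to one against every other law $Q$ equivalent to $\nu$.*

## 3 EXAMPLES

Let $Z=(S,X,Y)$, where $S\in\{1,2\}$ labels the dataset, and put $\kappa=P_0(S=1)$. Condition 2 holds in all three examples.

### 3.1 Prior probability shift with a regression model

Let $f_\theta=f(Y\mid X;\theta)>0$ and $T_1=X$. Let $T_2=Y$ if $S=2$, and let $T_2$ be a fixed symbol otherwise. Under $\nu$, take $X$ independent of $(S,Y)$, and express $f$ as a density with respect to the law of $Y$ given $S=1$. This is the model of Huang et al. (2024) with random dataset sizes.

The two variables are never linked, so $\overline{\mathcal P}_\theta=\mathcal P_\theta$. Sums of bounded functions are dense in $\mathcal N\cap L^2(P_0)$, as shown in Section S4, so $I_*$ is the usual efficient information. If a block has second-dataset outcomes $Y'_1,\dots,Y'_{k_2}$, its conditional likelihood is proportional to

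$$\frac{\prod_{i\le k}f(Y_i\mid X_i;\theta)}{\sum_\sigma\prod_{l\le k_2}f(Y'_l\mid X_{\sigma(l)};\theta)},$$

where $\sigma$ ranges over injections from $[k_2]$ to $[k]$.

The classical bound is therefore attained in the uniform sense of Theorem 4, and Theorem 5 provides an omnibus test. For the normal linear model, take $\Theta$ bounded with the variance bounded away from zero. Finite eighth moments of $X$ and $Y$ then suffice for the moment conditions on the parametric factor.

### 3.2 Prior probability shift without a regression model

Let $f\equiv1$, $T_1=(X,Y)$ and $T_2=(S,Y)$, with $S,X,Y$ independent under $\nu$. The two variables are linked exactly when $Y$ is not an atom of its distribution.

Consider $\psi=E\{r_0(X,Y)\mid S=1\}$ for bounded $r_0$. Write $\bar r(Y)$ and $\sigma^2(Y)$ for the conditional mean and variance of $r_0$ given $Y$, and let $e(Y)=P_0(S=1\mid Y)$. Off the atoms, $\Pi$ is the identity. On an atom, it maps $1(S=1)(r_0-\bar r)$ to $e(Y)(r_0-\bar r)$. Hence

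$$V_*=\kappa^{-1}\Big[\operatorname{var}\{\bar r(Y)\mid S=1\}+E\{e_*(Y)\sigma^2(Y)\mid S=1\}\Big],$$

where $e_*=e$ on the atoms and $e_*=1$ elsewhere.

The classical bound has $e$ in place of $e_*$ (see Qiu et al., 2024), and the first-dataset average has $1$. For an outcome that is continuous apart from a mass at zero, only the gain from the zeros survives. If $Y$ has no atoms, Theorem 5(i) reduces to a hardness result of the type proved by Shah and Peters (2020).

### 3.3 Selection on the outcome and on a prediction error

Return to Section 3.1, and let $p(X)$ be a fixed earlier predictor. Suppose that $p(X)$ has a Lebesgue density, and that $Y$ has a positive Lebesgue density in the second dataset. Add the variable $T_3=Y-p(X)$ if $S=2$, with a fixed symbol otherwise.

No pair of variables is linked. With either $T_2$ or $T_3$ omitted, $V_*$ is therefore the classical bound. However, the relation $T_2-T_3=p(T_1)$ has probability zero under every nontrivial $\lambda_\pi$. All three variables are thus linked whenever $S=2$.

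The merged model leaves the second dataset unrestricted. Consequently $I_*=\kappa E(ss^{\mathrm T}\mid S=1)$, which is the information in the first dataset alone.

## 4 DISCUSSION

The results reduce the analysis of model (1) to finding its linked sets and computing a projection. They also identify why prior probability shift with a parametric regression needs no smoothing: its two selection variables are never linked.

The lower bounds use the full freedom of the weights. Each approximating multiplier is bounded, but there is no common bound on their size or smoothness. If such bounds are imposed, Theorem 4 remains valid, while the minimax variance may be smaller than $V_*$. Growing parameter dimension and datasets with missing outcomes are not covered.

## SUPPLEMENTARY MATERIALS

### S1 The linkage partition

For each $j$, choose refining finite partitions of the range of $T_j$, indexed by $m$, that generate its Borel sets. Their products define the level-$m$ cells of each $T_A$. Let

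$$H_m(A)=-\log\nu_A\{\text{the level-}m\text{ cell containing }T_A(z)\},\qquad H_m(\emptyset)=0.$$

For a partition $\pi$ of $B$, put $\Delta_m(\pi)=\sum_{A\in\pi}H_m(A)-H_m(B)$. Then $e^{\Delta_m(\pi)}$ is the ratio of the $\nu_B$- and $\lambda_\pi$-masses of a cell.

The martingale differentiation theorem gives two facts (Durrett, 2019, Section 4.3). The ratio converges $\lambda_\pi$-almost everywhere to the density of the absolutely continuous part of $\nu_B$. Also, $\Delta_m(\pi)$ converges $\nu$-almost everywhere to some $\Delta(\pi)\in(-\infty,\infty]$, and the singular part is the restriction of $\nu_B$ to $\{\Delta(\pi)=\infty\}$.

Thus $B$ is linked exactly when $\Delta(\pi)=\infty$ for every nontrivial partition of $B$. It suffices to check partitions with two blocks, because for $A\in\pi$,

$$\Delta(\pi)=\Delta(\{A,B\setminus A\})+\Delta(\pi\setminus\{A\}). \tag{S1}$$

For disjoint $A,A',D$, uniformly in $m$ under $\nu$,

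$$H_m(A\cup D)+H_m(A'\cup D)-H_m(A\cup A'\cup D)-H_m(D)\ge-O_p(1). \tag{S2}$$

Indeed, summing over cells shows that the exponential of minus the left side has expectation at most one.

By (S2), enlarging either of two disjoint sets $A,A'$ lowers $\Delta_m(\{A,A'\})$ by at most $O_p(1)$. Therefore, almost everywhere,

$$\Delta(\{A,[J]\setminus A\})=\infty\quad\text{if a linked set meets both }A\text{ and }[J]\setminus A. \tag{S3}$$

**Lemma S1** *Almost everywhere, the maximal linked sets form a partition $\pi(z)$. On $\{\pi(z)=\pi\}$, the law of $T$ under $\nu$ has $\lambda_\pi$-density*

$$q_\pi(t)=\prod_{B\in\pi}1(t_B\in\Lambda_B)\ \lim_{m\to\infty}\frac{\nu_{[J]}\{C_m(t)\}}{\lambda_\pi\{C_m(t)\}},$$

*where $C_m(t)$ is the level-$m$ cell containing $t$.*

*Proof.* Start from $[J]$. Whenever a current block is not linked, split it into two parts with finite $\Delta$. The process ends at a partition $\pi$ into linked sets, and $\Delta(\pi)<\infty$ by telescoping.

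Conversely, let $\pi$ be any partition into linked sets with $\Delta(\pi)<\infty$. By (S1) and (S3), every linked set lies within one block. Hence $\pi$ consists of the maximal linked sets.

So $\{\pi(z)=\pi\}$ is the event that all blocks of $\pi$ are linked and $\Delta(\pi)<\infty$. The formula follows from the differentiation theorem. ∎

### S2 Proof of Theorem 1

**Members of $\mathcal N$ have measurable sums.** Suppose that the indices $i_j$, $j\in B$, are not all equal. Under $\nu^n$, the tuple $(T_j(Z_{i_j}))_{j\in B}$ has law $\lambda_\pi$ for a nontrivial partition $\pi$. It therefore lies outside $\Lambda_B$ almost surely.

Now join entries of the $J$ lists whenever they form a tuple in some $\Lambda_B$. The resulting groups are almost surely the components of the $n$ records. Thus $\mathcal M_n$ determines the multiset of components, and hence $\sum_ih(Z_i)$ for every $h\in\mathcal N$.

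**The converse.** We first obtain a pointwise additive decomposition, a question studied by Borwein and Lewis (1992), and then prove that it is measurable.

Taking $n=1$ shows that $h$ is a Borel function of $T$. The partition $\pi(z)$ is also a function of $T$. Let $D_\pi=\{t:\pi(t)=\pi,\ q_\pi(t)>0\}$. Let $D^\circ_\pi$ consist of those $t\in D_\pi$ for which, for every $\epsilon>0$,

$$\lambda_\pi\{t'\in D_\pi:\ |h(t')-h(t)|<\epsilon\mid C_m(t)\}\to1 .$$

Apply martingale convergence to the indicators of $D_\pi\cap h^{-1}(F)$ for rational intervals $F$. This gives $\lambda_\pi(D_\pi\setminus D_\pi^\circ)=0$.

Take two finite lists of points in $\bigcup_\pi D_\pi^\circ$ with the same multiset of components. They have the same length $n$, since each point has exactly one component containing the index 1. Replace each occurrence of a component $(B,t_B)$ by an independent draw from $\nu_B$ conditioned on its level-$m$ cell. Use the same draws in both lists.

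With probability tending to one, all new points stay in their sets $D_\pi$, and their values of $h$ change by less than $\epsilon$. Restricted to this event, each new list has a law absolutely continuous with respect to $\nu_{[J]}^n$. The new lists have equal margins, so their sums of $h$ agree almost surely. Letting $\epsilon\to0$ shows that the original sums agree.

Consequently, $h$ respects every rational linear relation among the formal sums of components. It extends to a linear functional on the rational vector space with the components as a basis. We obtain functions $g_B$, not yet known to be measurable, with

$$h(t)=\sum_{B\in\pi}g_B(t_B)\quad\text{for all }t\in D^\circ_\pi .$$

Fix $\pi$ and $B\in\pi$. If $B=[J]$, then $g_B=h$ on $D_\pi^\circ$. Otherwise, draw $u_1,u_2,\dots$ independently from $\lambda_{\pi\setminus\{B\}}$. By Fubini's theorem, for some realization the Borel sets $\{t_B:(t_B,u_l)\in D_\pi^\circ\}$ cover almost every $t_B$ whose section has positive measure. On the $l$th set, $g_B$ equals $h(\cdot,u_l)$ minus a constant, so it is Borel there.

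Taking the union over $l$ and $\pi$, we find that $g_B$ is Borel on a set that almost surely contains $T_B$ whenever $B\in\pi(z)$. Setting $g_B=0$ elsewhere proves $h\in\mathcal N$.

**Part (ii).** Define bounded operators from $L^2(P)$ to $L^2(P^k)$ by

$$A_kv=\sum_{i\le k}v(Z_i)-E\Big\{\sum_{i\le k}v(Z_i)\,\Big|\,\mathcal M_k\Big\}.$$

By part (i), $\mathcal N\cap L^2(P)=\bigcap_k\ker A_k$. This space is closed, and its orthogonal complement is the closed span of the ranges of the adjoints $A_k^*$.

Each element of the range of $A_k^*$ has the form $v=kE(u\mid Z_1=\cdot)$, where $u\in L^2(P^k)$ is symmetric and $E(u\mid\mathcal M_k)=0$. Let $U_n$ be the U-statistic with kernel $u$. The margins of any $k$ records, together with the remaining records, determine $\mathcal M_n$. Hence $E(U_n\mid\mathcal M_n)=0$.

Hoeffding's decomposition gives $E\{nU_n-\sum_iv(Z_i)\}^2=O(1)$ (van der Vaart, 1998, Chapter 12). Therefore

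$$n^{-1}E\Big[E\Big\{\sum_iv(Z_i)\,\Big|\,\mathcal M_n\Big\}\Big]^2\to0 .$$

For mean-zero $v$, the left side is at most $Pv^2$. The convergence thus extends to the whole orthogonal complement. Apply it to $v-\Pi v$, and apply part (i) to $\Pi v$. ∎

### S3 Proof of Theorem 2

Call $\Phi=\prod_ja_j(T_j)$ a *product weight* if each $a_j$ is bounded and positive.

**Lemma S2** *Let $\mu$ be a finite measure equivalent to $\nu$ with $\mu w<\infty$. Let the $u_B$ be bounded nonnegative measurable functions.*

*(a) If $G(z)=\prod_{B\in\pi(z)}u_B(T_B)$, every $w$-neighborhood of $G\mu$ contains $\Phi\mu$ for some product weight $\Phi$.*

*(b) If $G=1+u_B(T_B)1(T_B\in\Lambda_B)$ for a single $B$, the same holds with all $a_j\ge1$.*

*Proof.* Replacing $\mu$ by $w\mu/\mu w$ and dividing each test function by $\prod_iw(z_i)$ reduces the problem to $w=1$. Linkage is unchanged, so we may also take $\mu=\nu$. Let $U\ge1$ bound all the $u_B$.

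*Step 1: allocating the entropy.* For $j\in B$, let $x_{B,j}(z)$ be the average, over all orderings of $B$, of

$$H_m(F\cup\{j\})-H_m(F),$$

where $F$ is the set of predecessors of $j$. Then $\sum_{j\in B}x_{B,j}=H_m(B)$.

Let $A$ be a nonempty proper subset of $B$. By (S2), replacing $F$ by $F\cap A$ lowers an increment by at most $O_p(1)$. So in every ordering, the increments for $j\in A$ total at most $H_m(A)+O_p(1)$. In an ordering that places $A$ last, they total exactly $H_m(A)-\Delta_m(\{A,B\setminus A\})$. Hence $\sum_{j\in A}x_{B,j}-H_m(A)\to-\infty$ in probability on the event that $B$ is linked.

Fix $K>0$. Call $z$ *$B$-good* if $B$ is linked at $z$ and

$$\sum_{j\in A}x_{B,j}\le H_m(A)-K\quad\text{for all nonempty proper }A\subset B. \tag{S4}$$

The probability that $B$ is linked but $z$ is not $B$-good tends to zero as $m\to\infty$.

*Step 2: random weights.* Draw $\zeta_{B,l}$ independently from $\nu$, for all nonempty $B\subset[J]$ and $l\le N$. Define

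$$\beta_{B,j}(\zeta,t_j)=1(\zeta\text{ is }B\text{-good})\Big[\frac{u_B\{T_B(\zeta)\}}N\Big]^{1/|B|}e^{x_{B,j}(\zeta)}\,1\{t_j\text{ lies in the cell of }T_j(\zeta)\},$$

and put $a_j(t_j)=\sum_{B\ni j}\sum_{l\le N}\beta_{B,j}(\zeta_{B,l},t_j)$.

Expand $\Phi=\prod_ja_j(T_j)$ into at most $(2^JN)^J$ terms. In each term, every $j$ chooses a pair $(B,l)$ with $j\in B$. Call the term *complete* if each chosen pair is chosen by all members of its set $B$.

Suppose that a pair $(B,l)$ is chosen by exactly the indices in $A\subset B$. At a fixed $z$, its contribution vanishes unless $T_A(\zeta_{B,l})$ lies in the cell of $T_A(z)$. This event has probability $e^{-H_m(A)}$, and on it the two points have the same value of $H_m(A)$. The contribution therefore has expectation at most $U$ if $A=B$. By (S4), its expectation is at most $Ue^{-K}$ otherwise.

Different pairs are independent. The incomplete terms thus have total expected $\nu$-integral at most

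$$(2^JN)^JU^Je^{-K}. \tag{S5}$$

*Step 3: the complete terms.* A complete term is specified by a partition $\pi$ of $[J]$ and indices $(l_B)_{B\in\pi}$. The point $t=(T_B(\zeta_{B,l_B}))_{B\in\pi}$ has law $\lambda_\pi$. Write $u_\pi(t)=\prod_{B\in\pi}u_B(t_B)$. The term, multiplied by $\nu$, is the measure

$$N^{-|\pi|}u_\pi(t)\ 1(\text{all its draws are good})\ \frac{\nu_{[J]}\{C_m(t)\}}{\lambda_\pi\{C_m(t)\}}\ \nu\{\cdot\mid T\in C_m(t)\},$$

read as zero if the cell is $\nu_{[J]}$-null. By Lemma S1 and Step 1, the indicator times the ratio differs from $q_\pi(t)$ by $o_p(1)$ as $m\to\infty$.

For $M>0$, define the random measure

$$\xi=\sum_\pi N^{-|\pi|}\sum_{(l_B)}u_\pi(t)\min\{q_\pi(t),M\}\ \nu\{\cdot\mid T\in C_m(t)\}.$$

The total variation distance between $\Phi\nu$ and $\xi$ is bounded by the sum of three errors:

- the mass of the incomplete terms, controlled by (S5);
- a term that is $o_p(1)$ as $m\to\infty$ for fixed $N$ and $K$;
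- a truncation error with expectation at most $U^J\sum_\pi\int(q_\pi-M)_+\,d\lambda_\pi$.

By Lemma S1, the mean measure $E\xi$ has $\nu$-density $E_\nu(G_M\mid\text{level-}m\text{ cells})$, where $G_M=G\min\{1,M/q_{\pi(z)}(T)\}$. This density tends to $G$ in $L^1(\nu)$ as $m\to\infty$ and then $M\to\infty$. In particular, $\xi$ has expected mass at most $U^J$, whatever $M$ is. Small total variation errors therefore remain small in probability for any fixed product power.

Fix a bounded function $\phi$ of $k$ records. For fixed $M$, the mass of $\xi$ is bounded, and changing one draw changes $\xi$ by $O(1/N)$ in total variation. The Efron–Stein inequality gives $\operatorname{var}(\xi^k\phi)=O(1/N)$. In the expansion of $\xi^k$, the terms that use some draw twice have total mass $O(1/N)$. Hence $E(\xi^k\phi)=(E\xi)^k\phi+O(1/N)$. Both bounds are uniform in $m$ and $K$.

Choose $M$, $N$, $K$ and $m$ large, in that order. With positive probability, $\Phi\nu$ then lies in any prescribed neighborhood of $G\nu$. Fix such a realization, and add a small positive constant to each $a_j$. This proves (a).

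For (b), use only the draws belonging to the given $B$, and take $\Phi=\prod_{j\in B}\{1+a_j(T_j)\}$. Step 2 bounds the incomplete terms as before. The remaining measure is

$$\nu+\frac1N\sum_{l\le N}1(\zeta_{B,l}\text{ is }B\text{-good})\,u_B\{T_B(\zeta_{B,l})\}\ \nu\{\cdot\mid T_B\text{ lies in the cell of }T_B(\zeta_{B,l})\}.$$

Its mean tends to $G\nu$ in total variation as $m\to\infty$, and the same two $O(1/N)$ bounds apply. ∎

*Proof of Theorem 2.* Take $P\in\mathcal P_\theta$ with $Pw<\infty$.

If $Q\in\overline{\mathcal P}_\theta$, then $dQ/dP=\prod_{B\in\pi(z)}u_B(T_B)$ for some positive $u_B$. Replacing each $u_B$ by $\min(u_B,K)$ gives measures that converge to $Q$ in $\|\cdot\|_w$ as $K\to\infty$. By Lemma S2(a), $Q$ is in the closure of the measures $\Phi P$. Normalization is continuous, and the normalized measures belong to $\mathcal P_\theta$.

If $Q\notin\overline{\mathcal P}_\theta$, then $\log(dQ/dP)\notin\mathcal N$. By Theorem 1(i), for some $k$ the density $D=dQ^k/dP^k$ is not $\mathcal M_k$-measurable. Any algebra generating the Borel sets of $k$ records then contains a set $F$ with

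$$Q^k\{1_F-E_\theta(1_F\mid\mathcal M_k)\}=P^k\big[1_F\{D-E_\theta(D\mid\mathcal M_k)\}\big]\ne0. \tag{S6}$$

The bounded function on the left has mean zero under every member of $\mathcal P_\theta$. It defines a neighborhood of $Q$ that misses $\mathcal P_\theta$. ∎

### S4 Proof of Theorem 3

**Consequences of Condition 1.** Put $\bar f_\theta=E_\nu(f_\theta\mid T)$. Jensen's inequality, applied in both directions, gives

$$|\log\bar f_{\theta'}-\log\bar f_\theta|\le\|\theta'-\theta\|\,W. \tag{S7}$$

By Scheffé's lemma, $f_\theta$ is continuous in $L^1\{\nu(\cdot\mid T)\}$. The fourth-moment bound then makes $L^3f_\theta$ uniformly integrable, locally in $\theta$. This justifies the differentiations under conditional expectations used below, because conditioning on $\mathcal M_k$ adds only a finite sum. Since $\sum_iW(Z_i)$ is $\mathcal M_k$-measurable, we also have, for all $\theta$,

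$$E_\theta\Big\{\sum_{i\le k}L^4(Z_i)\,\Big|\,\mathcal M_k\Big\}\le\sum_{i\le k}W(Z_i). \tag{S8}$$

**Transfer to the merged model.** Shrink $\mathcal U$ so that $\Psi$ is continuously differentiable over its range. Fix $n$, $\theta$ and an estimator. On $\overline{\mathcal P}_\theta$ we have $Pr=P\{E_\theta(r\mid T)\}$, and the integrand has norm at most $W$. Since $\omega$ is bounded and uniformly continuous, the risk is continuous in $P$ for the $W$-topology.

Some member of $\mathcal P_\theta$ integrates $W$, as one sees by reweighting any member by $e^{-W}$. Theorem 2 therefore shows that $R_n(\widetilde\psi,\mathcal U)$ is unchanged when $\mathcal P_\theta$ is replaced by $\overline{\mathcal P}_\theta$ in the definition of $\mathcal U$.

**Least favorable paths.** Fix $\gamma\in\mathbb R^d$ and $h=\sum_{B\in\pi(z)}g_B\in\mathcal N\cap L^2(P_0)$. Put

$$I=\operatorname{var}(\gamma^{\mathrm T}s+h),\qquad\dot\psi=b^{\mathrm T}\gamma+\operatorname{cov}(c^{\mathrm T}r,\gamma^{\mathrm T}s+h).$$

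Completing the square shows that $\sup_{\gamma,h}(2\dot\psi-I)=V_*$.

For $K\ge1$, define

$$h_K=\sum_{B\in\pi(z)}g_B1(|g_B|\le K),\qquad\chi_K=\prod_{B\in\pi(z)}K^{-3\cdot1(|g_B|>K)},$$

and

$$dQ_{K,\tau}\propto\frac{f_{\theta_0+\tau\gamma}}{f_{\theta_0}}\exp(\tau h_K-W/K)\,\chi_K\,dP_0. \tag{S9}$$

For small $|\tau|$, (S7) shows that $Q_{K,\tau}$ is a law in $\overline{\mathcal P}_{\theta_0+\tau\gamma}$. It also shows that the path is continuous in $\|\cdot\|_W$ and that $Q_{K,\tau}L^4$ is bounded. The path is therefore differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). Its score at zero is $\gamma^{\mathrm T}s+h_K$, centered.

Let $I_K$ be its information at zero, and let $\dot\psi_K$ be the derivative of $\psi$ along it. Wherever $h_K\ne h$, we have $\chi_K\le K^{-3}$ and $|h_K|\le JK$. Dominated convergence gives, as $K\to\infty$,

$$\|Q_{K,0}-P_0\|_W\to0,\qquad I_K\to I,\qquad\dot\psi_K\to\dot\psi .$$

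For large $K$, a segment of the path around zero thus lies in the enlarged neighborhood.

The Hájek–Le Cam theorem bounds the limiting minimax risk on such a segment below by $\rho(\dot\psi_K^2/I_K)$ when $I_K>0$ (van der Vaart, 1998, Theorem 8.11). If $I_K=0$, all alternatives with $\tau=O(n^{-1/2})$ are asymptotically indistinguishable. The bound is then $\rho(\infty)$ when $\dot\psi_K\ne0$, and trivially $\rho(0)$ otherwise.

In every case the bound is at least $\rho\{(2\dot\psi_K-I_K)_+\}$. Let $K\to\infty$ and take the supremum over $(\gamma,h)$. This proves the first assertion.

**Total variation neighborhoods.** Let $\operatorname{cl}_K$ denote clipping to $[-K,K]$. It is odd and 1-Lipschitz, so $|\operatorname{cl}_K(x)+\operatorname{cl}_K(y)|\le|x+y|$. Under Condition 2, clipping every $g_B$ therefore gives sums bounded in absolute value by $|h|$ plus a constant. These sums converge to $h$ in $L^2(P_0)$, so it suffices to consider bounded $g_B$.

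Define bounded functions recursively by $g'_B=g_B-\sum_{\emptyset\ne A\subsetneq B}g'_A1_{\Lambda_A}$. Each linked set lies in exactly one block of $\pi(z)$, so

$$h=\sum_{B}g'_B(T_B)\,1(T_B\in\Lambda_B).$$

In (S9), now take $h_K=h$ and $\chi_K=\exp\{K^{-1}\sum_{|B|\ge2}1(T_B\in\Lambda_B)\}$. The limits of $Q_{K,0}$, $I_K$ and $\dot\psi_K$ are unchanged. For small $|\tau|$, the right side of (S9) is $G\mu$, where $\mu$ is proportional to a member of $\mathcal P_{\theta_0+\tau\gamma}$ and

$$G=\prod_{|B|\ge2}\{1+u_B(T_B)1(T_B\in\Lambda_B)\},\qquad 0\le u_B=e^{1/K+\tau g'_B}-1\le e^{2/K}-1 .$$

Multiplication by a bounded function is continuous. Repeated use of Lemma S2(b) thus approximates $G\mu$ by measures $\Phi\mu$ with product weights $\Phi\ge1$. For these measures,

$$\|\Phi\mu-\mu\|_W=\int W(\Phi-1)\,d\mu,$$

which approaches $\int W(G-1)\,d\mu=O(1/K)$. Moreover, $\|\mu-P_0\|_W$ is small when $K$ is large and $|\tau|$ is sufficiently small.

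The normalized approximations therefore lie in the prescribed total variation neighborhood. Continuity of the risk transfers the bound as before. ∎

### S5 Proof of Theorem 4

**Choice of neighborhood.** Stack $s_\theta$ and $r$ into a vector $v_\theta$, and put

$$\Gamma_k(\theta,P)=k^{-1}P^k\operatorname{var}_\theta\Big\{\sum_{i\le k}v_\theta(Z_i)\,\Big|\,\mathcal M_k\Big\}.$$

Theorem 1(ii) gives $\Gamma_k(\theta_0,P_0)\to\Gamma_0:=\Gamma(v_{\theta_0})$.

For fixed $k$, (S8) bounds both the conditional variance and its Lipschitz constant in $\theta$ by a multiple of $\sum_iW(Z_i)$. Hence $\Gamma_k$ is continuous at $(\theta_0,P_0)$. The same holds for $Pr$, $\operatorname{var}_P(r)$ and $PW$.

Given $\eta>0$, we can therefore choose $k_0$ and $\mathcal U$ with two properties. On $\mathcal U$, we have $\Gamma_{k_0}\succeq\Gamma_0-\eta\,\mathrm{Id}$. Also on $\mathcal U$, the quantities $\theta$, $Pr$, $\operatorname{var}_P(r)$ and $PW$ are within $\eta$ of their values at $(\theta_0,P_0)$. Take $\eta$ smaller than the least eigenvalue of $I_*$.

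Divide a block of size $k$ into sub-blocks of size $k_0$. Conditioning on their separate margins and on the leftover records can only lower the expected conditional variance. Thus

$$\Gamma_k(\theta,P)\succeq(1-k_0/k)\,\Gamma_{k_0}(\theta,P). \tag{S10}$$

**Asymptotic distribution.** Take any sequence $(\theta_n,P_n)\in\mathcal U$. Pass to a subsequence along which $\Gamma_k(\theta_n,P_n)\to\Gamma'$, $\operatorname{var}_{P_n}(r)\to\Sigma'$, and $(\theta_n,P_nr)$ converges. Let $(b',c')$ be the gradient of $\Psi$ at the last limit. By (S10), $\Gamma'\succeq\Gamma_0-\eta\,\mathrm{Id}$.

Under $(\theta_n,P_n)$, each block contributes the two vectors

$$\sum_is_{\theta_n}(Z_i)-E\Big\{\sum_is_{\theta_n}(Z_i)\,\Big|\,\mathcal M\Big\},\qquad E\Big\{\sum_ir(Z_i)\,\Big|\,\mathcal M\Big\}-kP_nr .$$

They are centered and uncorrelated, and their fourth moments are $O(k^4)$. Since $k^3/n\to0$, Lyapunov's theorem gives

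$$n^{1/2}\big\{\dot\ell_n(\theta_n),\ \mu_n(\theta_n)-P_nr\big\}\rightsquigarrow N\{0,\operatorname{diag}(\Gamma'_{ss},\ \Sigma'-\Gamma'_{rr})\}.$$

The block contributions to $-n'\ddot\ell_n(\theta_n)$ and $n'\dot\mu_n(\theta_n)$ have means $k\Gamma_{k,ss}$ and $k\Gamma_{k,rs}$. Their second moments are $O(k^4)$. By Chebyshev's inequality, $-\ddot\ell_n(\theta_n)\to\Gamma'_{ss}$ and $\dot\mu_n(\theta_n)\to\Gamma'_{rs}$ in probability.

By (S8), the third derivatives of $\ell_n$ and the second derivatives of $\mu_n$ are $O_p(k^2)$ uniformly in $\theta$. The Taylor remainder in the Newton step is therefore $O_p(k^2n^{-2/3})=o_p(n^{-1/2})$. It follows that

$$\widehat\theta-\theta_n=(\Gamma'_{ss})^{-1}\dot\ell_n(\theta_n)+o_p(n^{-1/2}),\qquad \mu_n(\widehat\theta)=\mu_n(\theta_n)+\Gamma'_{rs}(\widehat\theta-\theta_n)+o_p(n^{-1/2}).$$

This proves the studentized limit along the subsequence. By the delta method, $n^{1/2}\{\widehat\psi-\psi(\theta_n,P_n)\}$ has a centered normal limit with variance

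$$\begin{aligned}V'&=c'^{\mathrm T}(\Sigma'-\Gamma'_{rr})c'+(b'+\Gamma'_{sr}c')^{\mathrm T}(\Gamma'_{ss})^{-1}(b'+\Gamma'_{sr}c')\\&=c'^{\mathrm T}\Sigma'c'+\max_\gamma\Big\{2b'^{\mathrm T}\gamma-\begin{pmatrix}\gamma\\-c'\end{pmatrix}^{\mathrm T}\Gamma'\begin{pmatrix}\gamma\\-c'\end{pmatrix}\Big\}.\end{aligned}$$

The last expression is nonincreasing in $\Gamma'$. At the values belonging to $(\theta_0,P_0)$ it equals (2), and it is continuous there because $I_*$ is nonsingular. Hence $V'\le V_*+\epsilon$ for small $\eta$. The sequence in $\mathcal U$ was arbitrary, so both uniform assertions follow.

**A preliminary estimator.** Form $\ell_n$ with the fixed block size $k_0$. Uniformly on $\mathcal U$, its gradient at the true parameter is $O_p(n^{-1/2})$. Its negative Hessian there is bounded below by a fixed positive definite matrix, with probability tending to one.

By (S8) and Jensen's inequality, the third derivative of each block contribution is at most a constant times $\sum_iL(Z_i)+\{\sum_iW(Z_i)\}^{3/4}$. This variable has a uniformly bounded moment of order $4/3$. So the third derivative of $\ell_n$ is bounded by a constant, with probability tending to one uniformly on $\mathcal U$.

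After shrinking $\mathcal U$, the function $\ell_n$ is therefore strongly concave on a fixed ball around $\theta_0$ that contains the true parameter, with probability tending to one. Its maximizer over that ball is uniformly $n^{1/2}$-consistent. ∎

### S6 Proof of Theorem 5

Part (i) follows from Theorem 2 with $w=1$, using the test itself as the function $\phi$.

For part (ii), choose for each $k$ a countable algebra generating the Borel sets of $k$ records. Enumerate all their members as $(k_l,F_l)$, $l\ge1$. When $n_l=\lfloor n/k_l\rfloor\ge1$, let $D_{l,n}(\theta)$ be the average of

$$1_{F_l}-E_\theta(1_{F_l}\mid\mathcal M_{k_l})$$

over $n_l$ disjoint blocks. Reject $H_0$ if, for every $\theta\in\Theta_0$, some $l$ satisfies

$$|D_{l,n}(\theta)|>\{2n_l^{-1}\log(2^{l+1}/\alpha)\}^{1/2}.$$

At the true null value of $\theta$, the summands are centered and lie in $[-1,1]$. Hoeffding's inequality bounds the probability of the $l$th event by $\alpha2^{-l}$. The test therefore has level $\alpha$.

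Now let $Q$ be equivalent to $\nu$ and lie outside $\bigcup_{\theta\in\Theta_0}\overline{\mathcal P}_\theta$. The summands are bounded and continuous on the compact set $\Theta_0$. By the uniform law of large numbers, each $D_{l,n}$ converges uniformly to a continuous function $D_l$.

By (S6), the open sets $\{D_l\ne0\}$ cover $\Theta_0$. Compactness gives an $l_0$ with $\inf_{\theta\in\Theta_0}\max_{l\le l_0}|D_l(\theta)|>0$. The first $l_0$ thresholds tend to zero, so the power tends to one. ∎
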